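\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Ltwo}[1]{\|#1\|_{\mathbb{L}_2}}
\newcommand{\X}{\tilde{X}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\rate}{\rho^\ast_{n_1,n_2,\alpha}}
\newcommand{\wa}{w_\alpha}

\title{A Short Proof of the Minimax Rates for Two-Sample Testing under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

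\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the minimax separation rates of Mun, Kwak and Kim for two-sample testing under non-interactive local differential privacy (LDP), both for multinomials and for H\"older and Besov densities. The lower bound uses no prior distribution. Given a test, we minimize its power minus a quadratic term over a cube of alternatives. The second-order condition for a minimum forces half of the coordinates of the minimizer to the boundary, so the minimizer is a distant alternative at which the test has low power. This one argument gives the private and the non-private terms of the rates. The upper bound needs one variance calculation. The resulting theorems are also sharper than the original ones: the logarithmic losses disappear, and the bounds for densities match up to constants at all privacy levels.
\end{abstract}

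\section{Introduction}

An online service that runs an A/B experiment wants to know whether two groups of users behave alike. When the records are sensitive, it may let each user randomize their own record before sending it. Local differential privacy \citep[LDP;][]{Kasi11,Duchi18} specifies how much randomization is required. The statistical question is how far apart the two distributions must be for the difference to remain detectable.

\citet{Mun24} answer this question for multinomials in their Theorem~3.1 and for smooth multivariate densities in their Theorem~4.1. Their proofs are long, and rely on earlier lower bounds, a general theory of permutation tests and an approximation lemma. We prove both theorems from elementary calculus, linear algebra and Chebyshev's inequality.

\subsection{Related Prior Work}

The lower bounds that we know for this problem all follow the mixture method of \citet{Ingster93}: one draws an alternative from a prior and bounds a chi-square divergence. To be sharp for non-interactive mechanisms, the prior has to depend on the mechanism. \citet{ACT20} place it on the least informative eigenspace of a matrix associated with the channel. \citet{Lam22} weight each eigenvector according to its eigenvalue; see also \citet{BB20}, \citet{BRS23} and \citet{Dubois23}. A random combination of eigenvectors need not give a density, so a concentration step is then required. This step causes the logarithmic losses, although for univariate Besov balls and large samples \citet{Lam22} already obtain the rate without a logarithm. \citet{Mun24} extend their construction to several dimensions. More recently, \citet{Kent25} obtain two-sample lower bounds by reduction to goodness-of-fit testing, and \citet{Khan26} adapt the same prior to a composite null.

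Our lower bound draws on other ideas. The curvature of a power function at the null was studied by \citet{MS90} and \citet{Janssen95}, and \citet{Janssen00} shows that a test has appreciable power in only a few directions. Applying Cauchy--Schwarz to second derivatives of a likelihood goes back to \citet{Bhat46}. Fisher information bounds under LDP are developed for estimation by \citet{Barnes20}. Finding a point of a cube with many coordinates equal to $\pm1$ is the partial coloring step of discrepancy theory \citep{BF81,Rothvoss17}. We have not seen these ideas combined into a minimax testing bound.

The ingredients of our upper bound are known. We use the U-statistic of \citet{CQ10}, \citet{Kim22} and \citet{Mun24}, the optimized unary encoding of \citet{Wang17}, and the binning inequality of \citet{Arias18}. We prove what we need about each. The sharp dependence on large privacy parameters was given for uniformity testing in total variation by \citet{CL21}.

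\subsection{Techniques and Results}

Fix a mechanism and a test. Consider the usual perturbations of the uniform distribution by $K$ disjoint bumps, but let their heights $\theta$ range over the solid cube $[-1,1]^K$. Let $F(\theta)$ be the probability of rejection, and minimize
\[
F(\theta)-\delta\|\theta\|_2^2/K
\]
over the cube. At a minimizer, $F(\theta)\le F(0)+\delta$. In the $m$ coordinates that are not $\pm1$, the Hessian of $F$ is at least $2\delta/K$ times the identity. On the other hand, Cauchy--Schwarz shows that this Hessian, normalized by the Fisher information, has trace at most $\sqrt{2m}$. If the information per coordinate is at most $\delta/\sqrt K$, these two facts give $m\le K/2$. Hence the minimizer is far from the null. This is Lemma~\ref{lem:max}, the main new step.

\medskip
\noindent\textit{Summary of contributions.} Table~\ref{tab} compares the two proofs.
\begin{itemize}
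\item \textbf{Multinomial testing (Theorem~\ref{thm:multi}).} We recover Theorem~3.1 of \citet{Mun24}, remove the logarithm from its lower bound, and obtain the same function of $\alpha$ in both bounds.
\item \textbf{Density testing (Theorem~\ref{thm:dens}).} We recover their Theorem~4.1 and close both of its gaps, the logarithm and the mismatch for large $\alpha$.
\item \textbf{Permutation calibration (Proposition~\ref{prop:perm}).} The two theorems do not need a permutation test. We show separately that one attains the same rates.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Step & \citet{Mun24} & This paper\\
\midrule
Hard alternatives & prior on channel eigenfunctions & a fixed cube of bumps\\
Low power & chi-square divergence of a mixture & second-derivative test\\
Membership in the model & Hoeffding and union bounds & holds on the whole cube\\
Non-private lower bound & cited & same argument\\
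Upper bound & two moments method (cited) & Chebyshev's inequality\\
H\"older binning error & cited & one paragraph\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}\label{tab}
\end{table}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, and $\vee$, $\wedge$ for maximum and minimum. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\preceq$ is the positive semidefinite order. The privacy level enters through
\[
\wa:=2\sinh(\alpha/2),\qquad \wa^2=(e^\alpha-1)(1-e^{-\alpha}).
\]
\citet{Mun24} state their upper bounds with $\alpha$ and their lower bounds with $z_\alpha=2\sinh(2\alpha)$. Note that $\alpha\le\wa\le z_\alpha$.

\subsection{Outline of the Paper}

Section~\ref{sec:back} fixes the model. Sections~\ref{sec:multi} and~\ref{sec:dens} state the rates and describe the tests. Appendices~\ref{app:prelim}--\ref{app:dens} contain the complete proofs of both theorems. Appendices~\ref{app:perm} and~\ref{app:dim} are complements.

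\section{Background}\label{sec:back}

\subsection{Two-Sample Testing under Local Differential Privacy}

Let $n=n_1+n_2$ with $1\le n_1\le n_2$. The raw observations $X_1,\dots,X_n$ are independent. The first $n_1$ have law $P_Y$ and the others have law $P_Z$.

\begin{definition}[Non-interactive LDP mechanism]
For $\alpha>0$, an $\alpha$-LDP mechanism is a family of Markov kernels $Q_1,\dots,Q_n$ such that $Q_i(A\mid x)\le e^\alpha Q_i(A\mid x')$ for all $i,x,x'$ and all measurable $A$. Given the raw data, the views $\X_i\sim Q_i(\cdot\mid X_i)$ are drawn independently.
\end{definition}

Our lower bounds allow different kernels and arbitrary output spaces. Our upper bounds use a single kernel.

\subsection{Minimax Framework}

A test is a function $\Delta$ of the views with values in $[0,1]$, the probability of rejection. Fix $\gamma,\beta\in(0,1)$ with $\gamma+\beta<1$; this is weaker than the condition $2\gamma+\beta<1$ of \citet{Mun24}. Let $\mathcal P$ be a class of pairs $(P_Y,P_Z)$, with a given distance between distributions. The minimax rate $\rate$ is the infimum of all $\rho>0$ for which some $\alpha$-LDP mechanism and some test satisfy
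\begin{align*}
\E[\Delta]&\le\gamma\quad\text{for all pairs in $\mathcal P$ with $P_Y=P_Z$},\\
\E[1-\Delta]&\le\beta\quad\text{for all pairs in $\mathcal P$ at distance at least $\rho$}.
\end{align*}

\section{Two-Sample Testing for Multinomials under LDP}\label{sec:multi}

\subsection{Private Minimax Rates}

Let $\mathcal P$ consist of all pairs $(\p_Y,\p_Z)$ of probability vectors on $[k]$, $k\ge2$, with distance $\|\p_Y-\p_Z\|_2$.

\begin{theorem}[Multinomial rates]\label{thm:multi}
There are positive constants $C_\ell,C_u$, depending only on $\gamma$ and $\beta$, such that for every $\alpha>0$,
\[
C_\ell\biggl[\biggl(\frac{k^{1/4}}{(n_1\wa^2)^{1/2}}\wedge\frac1{k^{1/2}}\biggr)\vee\frac1{n_1^{1/2}}\biggr]
\le\rate\le
C_u\biggl[\frac{k^{1/4}}{(n_1\wa^2)^{1/2}}\vee\frac1{n_1^{1/2}}\biggr].
\]
\end{theorem}

Theorem~3.1 of \citet{Mun24} has $z_\alpha$ and $(k\log k)^{-1/2}$ on the left and $\alpha$ on the right, so it follows at once. Our two bounds match whenever $k^{3/2}\le n_1\wa^2$. The proof is in Appendix~\ref{app:multi}.
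\begin{itemize}
\item \textbf{Lower bound.} We apply the minimization argument to $K$ pairs of categories. The choice $K=\lfloor k/2\rfloor$ gives the private term, and $K=1$ gives $n_1^{-1/2}$.
\item \textbf{Upper bound.} We threshold an unbiased estimate of $\|\p_Y-\p_Z\|_2^2$, as described next.
\end{itemize}

\subsection{Privacy Mechanism and Testing Procedure}\label{sec:test}

\begin{definition}[Optimized unary encoding; \citealp{Wang17}]\label{def:oue}
Let $\eta=1/(e^\alpha+1)$. Given $X\in[k]$, draw independent bits $b_1,\dots,b_k$, where $b_X$ has mean $1/2$ and the others have mean $\eta$. Release the vector $\X\in\mathbb R^k$ with entries $(b_l-\eta)/(1/2-\eta)$.
\end{definition}

\begin{lemma}[Privacy and moments]\label{lem:oue}
This mechanism is $\alpha$-LDP. If $X\sim\p$, then $\E[\X]=\p$ and $\E[\X\X^\top]=2\diag(\p)+4\wa^{-2}I_k$. In particular,
\[
\|\E[\X\X^\top]\|_F\le2\|\p\|_2+4\sqrt k/\wa^2 .
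\]
\end{lemma}

For $n_1\ge2$, the test statistic is
\begin{equation}\label{eq:U}
U=\sum_{i\ne j}a_{ij}\X_i^\top\X_j,\qquad
a_{ij}=\begin{cases}
1/\{n_1(n_1-1)\},& i,j\le n_1,\\
1/\{n_2(n_2-1)\},& i,j>n_1,\\
-1/(n_1n_2),&\text{otherwise}.
\end{cases}
\end{equation}
Its analysis uses only the following property of the views:
\begin{equation}\label{eq:cond}
\begin{gathered}
\text{the $\X_i$ are independent vectors, identically distributed within each sample,}\\
\text{and } \|\E[\X_i\X_i^\top]\|_F\le\tau\text{ for all $i$, where $\tau>0$}.
\end{gathered}
\end{equation}
Write $\mu=\E[\X_1]-\E[\X_n]$ for the difference of the two means.

\begin{proposition}[Threshold test]\label{prop:upper}
Assume \eqref{eq:cond}, and let $L=80/(\gamma\wedge\beta)$. The test that rejects when $U\ge L\tau/(2n_1)$ rejects with probability at most $\gamma$ if $\mu=0$, and with probability at least $1-\beta$ if $\|\mu\|_2^2\ge L\tau/n_1$.
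\end{proposition}

This suffices for both theorems. In practice one would calibrate $U$ by permutation, as \citet{Mun24} do. Recompute $U$ after each of $B$ independent uniform permutations of the views. Let $N$ be the number of results that are at least $U$, and reject when $(1+N)/(B+1)\le\gamma$.

\begin{proposition}[Permutation test]\label{prop:perm}
The permutation test has level $\gamma$ whenever the views are i.i.d. If \eqref{eq:cond} holds, $B+1\ge2/\gamma$ and $\|\mu\|_2^2\ge544\,\tau/(\gamma\beta n_1)$, then its type II error is at most $\beta$.
\end{proposition}

\begin{remark}[Other mechanisms]\normalfont
The three types of mechanism studied by \citet{Mun24} need no separate analysis. Start from the indicator vector of $X$. Add Laplace noise of scale $2/\alpha$, or add integer noise with mass proportional to $e^{-\alpha|x|/2}$, or flip each bit with probability $1/(e^{\alpha/2}+1)$ and debias \citep[\texttt{RAPPOR};][]{Erl14}. Then $\E[\X]=\p$ and $\E[\X\X^\top]=\diag(\p)+\sigma^2I_k$, where $\sigma^2$ equals $8/\alpha^2$, $2/w_{\alpha/2}^2$ or $1/w_{\alpha/2}^2$, respectively. In each case $\sigma^2\le8/\alpha^2$, so the upper bounds of both theorems hold with $\alpha$ in place of $\wa$. Debiasing does not change the permutation test, because the rows of $(a_{ij})$ sum to zero.
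\end{remark}

\section{Two-Sample Testing for H\"older and Besov Densities under LDP}\label{sec:dens}

\subsection{Smoothness Classes}

Let $s>0$. Let $\Pi_\kappa$ be the orthogonal projection in $\mathbb L_2([0,1]^d)$ that averages a function over each of the $\kappa^d$ grid cubes of side $1/\kappa$.

\begin{definition}[H\"older ball]
Let $r=\lceil s\rceil$. A function $h$ on $[0,1]^d$ is in the H\"older ball of radius $R$ if its partial derivatives of orders $1,\dots,r-1$ are bounded by $R$, and each partial derivative $Dh$ of order $r-1$ satisfies $|Dh(x)-Dh(x')|\le R\|x-x'\|_2^{s-r+1}$.
\end{definition}

\begin{definition}[Besov ball]
Let $1\le q\le\infty$. A function $h\in\mathbb L_2([0,1]^d)$ is in the Besov ball of radius $R$ if the sequence $\bigl(2^{js}\Ltwo{\Pi_{2^{j+1}}h-\Pi_{2^j}h}\bigr)_{j\ge0}$ has $\ell_q$ norm at most $R$.
\end{definition}

The Haar wavelets of level $j$ form an orthonormal basis of the range of $\Pi_{2^{j+1}}-\Pi_{2^j}$, so this is the Haar--Besov ball of \citet{Mun24}. In either case, $\mathcal P$ consists of the pairs of densities $f_Y,f_Z$ on $[0,1]^d$ that are bounded by $R$ and whose difference lies in the ball. The distance is $\Ltwo{f_Y-f_Z}$. We take $R>1$, since otherwise $\mathcal P$ contains no alternative.

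\subsection{Private Minimax Rates}

\begin{theorem}[Density rates]\label{thm:dens}
Let $\mathcal P$ be the H\"older or the Besov class, and suppose that $n_1\wa^2\ge1$. There are positive constants $C_\ell,C_u$, depending only on $\gamma,\beta,R,s,d$, such that
\[
C_\ell\Bigl[(n_1\wa^2)^{-\frac{2s}{4s+3d}}\vee n_1^{-\frac{2s}{4s+d}}\Bigr]
\le\rate\le
C_u\Bigl[(n_1\wa^2)^{-\frac{2s}{4s+3d}}\vee n_1^{-\frac{2s}{4s+d}}\Bigr].
\]
For the Besov class, $C_\ell$ does not depend on $d$.
\end{theorem}

Theorem~4.1 of \citet{Mun24} assumes $n_1\alpha^2\ge1$, has $\alpha$ on the right and $z_\alpha$ on the left, and divides the first term on the left by $\sqrt{\log(n_1z_\alpha^2)}$. It follows from ours because $\alpha\le\wa\le z_\alpha$ and $n_1z_\alpha^2\ge16$. One detail differs: their statement does not list $d$ among the arguments of $C_\ell$. For the H\"older class, the constant in their proof depends on $d$ through a bump function, as ours does. Appendix~\ref{app:dim} shows that this cannot be avoided.

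The proof is in Appendix~\ref{app:dens}.
\begin{itemize}
\item \textbf{Lower bound.} We repeat the multinomial argument with one bump in each grid cube.
\item \textbf{Upper bound.} We apply the multinomial test to binned data.
\end{itemize}

\subsection{Privacy Mechanism and Testing Procedure}

Set
\begin{equation}\label{eq:t}
t:=n_1^{2/(4s+d)}\wedge(n_1\wa^2)^{2/(4s+3d)}\ge1,
\end{equation}
so that the rate in Theorem~\ref{thm:dens} is $t^{-s}$. Let $\kappa$ be the power of two in $[t,2t)$. Put $r=\lceil s\rceil$ for the H\"older class and $r=1$ for the Besov class. Each user finds which of the $k=(r\kappa)^d$ grid cubes contains their observation, and privatizes its label by Definition~\ref{def:oue}. The curator then runs either test of Section~\ref{sec:test}.

\section{Discussion}

The mixture method has to describe in advance the directions that a mechanism hides, and then check that they lead to valid densities. Minimizing over the cube finds a hard alternative without describing it, and never leaves the model. Privacy enters only through a bound on the diagonal of the Fisher information, so Lemma~\ref{lem:max} is available for other constraints on independent channels.

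We have not revisited adaptation to unknown $s$ \citep[Theorem~4.2]{Mun24}. As in the original theorem, the multinomial bounds need not match when $k^{3/2}>n_1\wa^2$. Independence of the views is essential, since interactive mechanisms attain faster rates \citep{BB20,Kent25}.

\appendix

\section{Preliminary Results}\label{app:prelim}

This appendix contains an identity used in both directions, followed by the two lemmas behind all of our lower bounds.

\subsection{A Second-Moment Identity}

\begin{lemma}\label{lem:quad}
Let $\xi_1,\dots,\xi_n$ be independent centered random vectors with covariances $\Sigma_i$, and let $a_{ij}=a_{ji}$ be real numbers. Then $T=\sum_{i\ne j}a_{ij}\xi_i^\top\xi_j$ is centered and uncorrelated with each $\xi_i$, and
\[
\E[T^2]=2\sum_{i\ne j}a_{ij}^2\tr(\Sigma_i\Sigma_j).
\]
\end{lemma}

\begin{proof}
Expand the products. A term in which some index occurs exactly once has mean zero, and $\E[(\xi_i^\top\xi_j)^2]=\tr(\Sigma_i\Sigma_j)$ for $i\ne j$.
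\end{proof}

\subsection{Minimizing the Power over a Cube}

\begin{lemma}\label{lem:max}
For $\theta\in[-1,1]^K$, let $W_1,\dots,W_n$ be independent, where $W_i$ has density $\lambda_{i,\theta}$ with respect to a probability measure $\nu_i$. Suppose that $\lambda_{i,\theta}$ is affine in $\theta$ with values in $[1/2,3/2]$, and that for some $\delta>0$,
\begin{equation}\label{eq:info}
\sum_{i=1}^n\int\frac{(\partial\lambda_{i,\theta}/\partial\theta_l)^2}{\lambda_{i,\theta}}\,d\nu_i\le\frac{\delta}{\sqrt K}
\qquad\text{for all $\theta$ and all $l\in[K]$}.
\end{equation}
Then for every test $\Delta$ there is $\theta\in[-1,1]^K$ with $\|\theta\|_2^2\ge K/2$ and $\E_\theta[\Delta]\le\E_0[\Delta]+\delta$.
\end{lemma}

\begin{proof}
The function $F(\theta)=\E_\theta[\Delta]=\int\Delta\prod_i\lambda_{i,\theta}\,d\nu_1\cdots d\nu_n$ is a polynomial. Fix a minimizer $\theta$ of $F(\theta)-\delta\|\theta\|_2^2/K$ on the cube. Comparison with the origin gives $F(\theta)\le F(0)+\delta$. Let $m$ be the number of coordinates of $\theta$ in $(-1,1)$. It suffices to show that $m\le K/2$, and we may assume $m\ge1$. From now on, derivatives are taken at $\theta$ in these $m$ coordinates only.

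The scores $S_i=\nabla\lambda_{i,\theta}(W_i)/\lambda_{i,\theta}(W_i)$ are independent and centered under $\Prob_\theta$. Let $\mathcal I=\sum_i\E_\theta[S_iS_i^\top]$, so that $\tr\mathcal I\le m\delta/\sqrt K$ by \eqref{eq:info}. The Hessian of $F$ satisfies
\begin{equation}\label{eq:hess}
H=\E_\theta\Bigl[\Delta\sum_{i\ne j}S_iS_j^\top\Bigr]\succeq\frac{2\delta}K I_m .
\end{equation}
The equality is the product rule for affine factors. The inequality is the second-order condition at an interior minimum.

If $\mathcal Iu=0$, then $u^\top S_i=0$ almost surely for every $i$, and \eqref{eq:hess} forces $u=0$. Thus $\mathcal I$ is invertible. The covariances $\Sigma_i$ of $\xi_i=\mathcal I^{-1/2}S_i$ sum to $I_m$. By Lemma~\ref{lem:quad}, $T=\sum_{i\ne j}\xi_i^\top\xi_j$ therefore has $\E_\theta[T^2]\le2\tr\{(\sum_i\Sigma_i)^2\}=2m$. Using $\tr(\mathcal I)\tr(\mathcal I^{-1})\ge m^2$, then \eqref{eq:hess}, and then Cauchy--Schwarz, we obtain
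\[
\frac{2m}{\sqrt K}\le\frac{2\delta}K\tr(\mathcal I^{-1})\le\tr(\mathcal I^{-1}H)=\E_\theta[\Delta T]\le\sqrt{2m}.
\]
Hence $m\le K/2$.
\end{proof}

\subsection{Disjoint Bumps under LDP}

From here on, let
\[
\delta:=\frac{1-\gamma-\beta}2\in(0,1/2),\qquad
v(x):=\frac{x^{1/2}}{n_1}\vee\frac{x^{3/2}}{n_1\wa^2}.
\]

\begin{lemma}\label{lem:bumps}
Let $P_0$ be a probability measure. Let $\varphi_1,\dots,\varphi_K$ be measurable functions with $|\varphi_l|\le1$ and $\int\varphi_l\,dP_0=0$, supported on disjoint sets of $P_0$-measure at most $1/K$. Suppose that $\varepsilon^2\le(\delta/2)(1\wedge v(K))$, and define
\[
dP_\theta=\Bigl(1+\varepsilon\sum_{l=1}^K\theta_l\varphi_l\Bigr)dP_0,\qquad\theta\in[-1,1]^K.
\]
For every $\alpha$-LDP mechanism and every test with type I error at most $\gamma$ at $(P_0,P_0)$, there is $\theta$ with $\|\theta\|_2^2\ge K/2$ such that the type II error at $(P_\theta,P_0)$ exceeds $\beta$.
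\end{lemma}

\begin{proof}
Since $\gamma+\delta<1-\beta$, it suffices to verify the hypotheses of Lemma~\ref{lem:max} for the views. Let $\nu_i$ be the law of $\X_i$ at $\theta=0$. In the second sample, $\lambda_{i,\theta}=1$. Fix $i\le n_1$ and put $g_l(\X_i)=\E_0[\varphi_l(X_i)\mid\X_i]$, choosing versions with $\sum_l|g_l|\le1$. Then $\lambda_{i,\theta}=1+\varepsilon\sum_l\theta_lg_l$, which lies in $[1/2,3/2]$ because $\varepsilon^2\le1/4$. By Jensen's inequality, $\int g_l^2\,d\nu_i\le1/K$.

Privacy gives a second bound. For an event $A$, let $\osc(A)=\sup_xQ_i(A\mid x)-\inf_xQ_i(A\mid x)$. The supremum is at most $e^\alpha$ times the infimum, so
\[
\osc(A)\le(e^\alpha-1)\nu_i(A)\qquad\text{and}\qquad\osc(A)\le1-e^{-\alpha}.
\]
As $\varphi_l$ has mean zero, we may subtract from $Q_i(A\mid\cdot)$ the midpoint of its range to get
\[
\Bigl|\int_Ag_l\,d\nu_i\Bigr|=\Bigl|\int\varphi_l(x)Q_i(A\mid x)\,dP_0(x)\Bigr|\le\frac{\osc(A)}{2K}.
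\]
The first bound on $\osc(A)$ gives $|g_l|\le(e^\alpha-1)/(2K)$ almost everywhere. The second, applied to $\{g_l>0\}$ and $\{g_l<0\}$, gives $\int|g_l|\,d\nu_i\le(1-e^{-\alpha})/K$. Multiplying, $\int g_l^2\,d\nu_i\le\wa^2/K^2$.

The left side of \eqref{eq:info} is therefore at most
\[
2n_1\varepsilon^2\Bigl(\frac1K\wedge\frac{\wa^2}{K^2}\Bigr)=\frac{2\varepsilon^2}{\sqrt K\,v(K)}\le\frac\delta{\sqrt K}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

\subsection{Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:oue}]
Given $X=x$, the bit string $b$ has probability $e^{\alpha b_x}\{2(1-\eta)\}^{-1}\prod_l\eta^{b_l}(1-\eta)^{1-b_l}$. Only the first factor depends on $x$, which proves privacy. Given $X$, the entries of $\X$ are independent with means $\mathbf 1(X=l)$. For $l\ne X$ the variance is $\eta(1-\eta)/(1/2-\eta)^2=4/\wa^2$. For $l=X$ it is $1+4/\wa^2$, because $1/4=(1/2-\eta)^2+\eta(1-\eta)$. Now average over $X$.
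\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\xi_i=\X_i-\E[\X_i]$, with sample averages $\bar\xi_Y$ and $\bar\xi_Z$. Substituting into \eqref{eq:U},
\[
U=\|\mu\|_2^2+2\mu^\top(\bar\xi_Y-\bar\xi_Z)+\sum_{i\ne j}a_{ij}\xi_i^\top\xi_j .
\]
The covariances satisfy $0\preceq\Sigma_i\preceq\E[\X_i\X_i^\top]$. Hence $\mu^\top\Sigma_i\mu\le\tau\|\mu\|_2^2$ and $\tr(\Sigma_i\Sigma_j)\le\tau^2$. Also,
\begin{equation}\label{eq:asq}
\sum_{i\ne j}a_{ij}^2=\frac1{n_1(n_1-1)}+\frac1{n_2(n_2-1)}+\frac2{n_1n_2}\le\frac6{n_1^2}.
\end{equation}
Lemma~\ref{lem:quad} gives $\E[U]=\|\mu\|_2^2$ and $\operatorname{Var}(U)\le8\tau\|\mu\|_2^2/n_1+12\tau^2/n_1^2$. For any $L\ge1$, set $D=\|\mu\|_2^2\vee(L\tau/n_1)$. Then $\operatorname{Var}(U)\le20D^2/L$, and Chebyshev's inequality yields
\begin{equation}\label{eq:cheb}
\Prob\bigl(\bigl|U-\|\mu\|_2^2\bigr|\ge D/2\bigr)\le80/L .
\end{equation}
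In both cases of the proposition, the test can err only on this event.
\end{proof}

For $n_1\ge2$, apply Proposition~\ref{prop:upper} with $\mu=\p_Y-\p_Z$ and $\tau=2+4\sqrt k/\wa^2$. This gives $(\rate)^2\le L\tau/n_1$, which is the upper bound. For $n_1=1$ the bound holds because all distances are at most $\sqrt2$. \qed

\subsection{Lower Bound}

We use the paired perturbations of \citet{Pan08}. For an integer $1\le K\le k/2$, let $P_0$ be uniform on $[2K]$, let $\varphi_l=\mathbf 1_{\{2l-1\}}-\mathbf 1_{\{2l\}}$, and let $\varepsilon^2=(\delta/2)(1\wedge v(K))$. The squared $\ell_2$ distance between $P_\theta$ and $P_0$ is $\varepsilon^2\|\theta\|_2^2/(2K^2)$. Lemma~\ref{lem:bumps} therefore gives
\[
(\rate)^2\ge\frac\delta8\cdot\frac{1\wedge v(K)}K .
\]
For $K=1$ the last fraction is at least $1/n_1$. For $K=\lfloor k/2\rfloor\ge k/3$ it is at least $k^{-1}\wedge\{\sqrt{k/3}/(n_1\wa^2)\}$. Taking the larger of the two proves the lower bound. \qed

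\section{Proof of Theorem~\ref{thm:dens}}\label{app:dens}

The choice \eqref{eq:t} says exactly that $v(t^d)=t^{-2s}$. Recall that $\kappa$ is a power of two with $t\le\kappa<2t$. The constants $C_1,C_2,\dots$ depend only on $\gamma,\beta,R,s,d$.

\subsection{Upper Bound}

\noindent\textit{Step 1: Binning keeps the signal.} We show that every $h$ in either ball satisfies
\begin{equation}\label{eq:bin}
\Ltwo h\le C_1\bigl(\Ltwo{\Pi_{r\kappa}h}+\kappa^{-s}\bigr).
\end{equation}
For the Besov ball, summing over the levels $j$ with $2^j\ge\kappa$ gives $\Ltwo{h-\Pi_\kappa h}^2\le R^2\kappa^{-2s}/(1-4^{-s})$, and \eqref{eq:bin} follows.

For the H\"older ball, \eqref{eq:bin} is a version of a lemma of \citet{Arias18}. A univariate polynomial of degree less than $r$ whose averages over $r$ disjoint intervals vanish has $r$ roots, so it is zero. The map from such polynomials to their $r$ averages is thus invertible, and so is its $d$-fold tensor power. Hence $u\mapsto\Ltwo{\Pi_ru}$ is a norm on the finite-dimensional space of polynomials of degree less than $r$ in each variable. On this space, $\Ltwo u\le C_2\Ltwo{\Pi_ru}$. On each grid cube of side $1/\kappa$, let $g$ be the Taylor polynomial of $h$ of degree $r-1$ at the center. Then $|h-g|\le C_3\kappa^{-s}$. Rescaling each cube to $[0,1]^d$ and summing squares gives $\Ltwo g\le C_2\Ltwo{\Pi_{r\kappa}g}$. Therefore
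\[
\Ltwo h\le C_2\Ltwo{\Pi_{r\kappa}h}+(C_2+1)\Ltwo{h-g},
\]
which proves \eqref{eq:bin}.

\medskip
\noindent\textit{Step 2: Apply the multinomial test.} Let $n_1\ge2$ and $h=f_Y-f_Z$. Let $\p_Y,\p_Z$ be the probability vectors of the $k=(r\kappa)^d$ bins. Their entries are at most $R/k$, so their $\ell_2$ norms are at most $\sqrt{R/k}$. By Lemma~\ref{lem:oue}, condition \eqref{eq:cond} holds throughout $\mathcal P$ with $\tau=2\sqrt{R/k}+4\sqrt k/\wa^2$. The test of Proposition~\ref{prop:upper} thus has level $\gamma$. Its type II error is at most $\beta$ unless
\[
\Ltwo{\Pi_{r\kappa}h}^2=k\|\p_Y-\p_Z\|_2^2<\frac{Lk\tau}{n_1}\le L(2\sqrt R+4)\,v(k)\le C_4t^{-2s},
\]
where we used $v(k)\le(2r)^{3d/2}v(t^d)$. In that case \eqref{eq:bin} gives $\Ltwo h\le C_5t^{-s}$. Hence $\rate\le C_5t^{-s}$. If $n_1=1$, then $t=1$, and the bound holds because all distances are at most $R$. \qed

\subsection{Lower Bound}

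Let $P_0$ be uniform on $[0,1]^d$ and $K=\kappa^d$. Fix a nonzero function $\varphi$ that vanishes outside $(0,1)^d$, with $|\varphi|\le1$ and $\int\varphi=0$. For the Besov class take $\varphi(x)=\operatorname{sign}(1/2-x_1)$ on $(0,1)^d$. For the H\"older class take $\varphi$ smooth with compact support in $(0,1)^d$. For $l\in\{0,\dots,\kappa-1\}^d$ define
\[
\varphi_l(x)=\varphi(\kappa x-l),\qquad\varepsilon=c\kappa^{-s},\qquad h_\theta=\varepsilon\sum_l\theta_l\varphi_l,
\]
where $0<c\le\sqrt{\delta/2}\wedge(R-1)$. Then $1+h_\theta$ is a density bounded by $R$, and
\begin{equation}\label{eq:dist}
\Ltwo{h_\theta}^2=\varepsilon^2\Ltwo\varphi^2\|\theta\|_2^2/K .
\end{equation}

\noindent\textit{Step 1: The whole cube lies in the model.} In the Besov case, $h_\theta$ lies in the range of $\Pi_{2\kappa}-\Pi_\kappa$. Its Besov sequence has at most one nonzero term, namely $\kappa^s\Ltwo{h_\theta}\le c\le R$.

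In the H\"older case, let $C_6$ bound all partial derivatives of $\varphi$ of orders $0,\dots,r$. The supports are disjoint, so the derivatives of $h_\theta$ of order $j\le r$ are bounded by $cC_6\kappa^{j-s}$. For $j\le r-1$ this is at most $cC_6$. For a derivative of order $r-1$, the bounds for $j=r-1$ and $j=r$ give
\[
|Dh_\theta(x)-Dh_\theta(x')|\le2\sqrt d\,cC_6\kappa^{r-1-s}\bigl(1\wedge\kappa\|x-x'\|_2\bigr)\le2\sqrt d\,cC_6\|x-x'\|_2^{s-r+1}.
\]
So $h_\theta$ is in the ball if we also require $c\le R/(2\sqrt d\,C_6)$.

\medskip
\noindent\textit{Step 2: Apply Lemma~\ref{lem:bumps}.} We have $\kappa^{-2s}\le1$ and $\kappa^{-2s}\le t^{-2s}=v(t^d)\le v(K)$, so $\varepsilon$ satisfies the condition of the lemma. By \eqref{eq:dist},
\[
\rate\ge\frac{\varepsilon\Ltwo\varphi}{\sqrt2}\ge\frac{c\,\Ltwo\varphi}{2^{s+1/2}}\;t^{-s}.
\]
In the Besov case $\Ltwo\varphi=1$ and $c$ does not depend on $d$. This completes the proof of Theorem~\ref{thm:dens}. \qed

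\section{Proof of Proposition~\ref{prop:perm}}\label{app:perm}

We follow the second-moment strategy of \citet{Kim22}, with a count of overlapping pairs as in \citet{Mantel67}.

\begin{proof}
If the views are i.i.d., then $U$ and its $B$ permuted copies are exchangeable, which gives the level.

For a uniform permutation $\pi$, let $b_{ij}=a_{\pi(i)\pi(j)}$ and $U^\pi=\sum_{i\ne j}b_{ij}\X_i^\top\X_j$. The expectation $\E[b_{ij}b_{i'j'}]$ depends only on the number of indices that the two pairs share. Call it $c_2$, $c_1$ or $c_0$ accordingly. The rows of $(b_{ij})$ sum to zero. Multiplying the sums of rows $1$ and $3$ by $b_{12}$ and taking expectations gives
\[
c_2+(n-2)c_1=0,\qquad2c_1+(n-3)c_0=0 .
\]
Hence, for each fixed pair $(i,j)$,
\[
\sum_{i'\ne j'}\bigl|\E[b_{ij}b_{i'j'}]\bigr|=2c_2+4(n-2)|c_1|+(n-2)(n-3)|c_0|=8c_2 .
\]
By \eqref{eq:cond}, $\E[(\X_i^\top\X_j)^2]\le\tau^2$ for $i\ne j$. Cauchy--Schwarz and \eqref{eq:asq} now give
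\[
\E[(U^\pi)^2]\le8n(n-1)c_2\tau^2=8\tau^2\sum_{i\ne j}a_{ij}^2\le48\tau^2/n_1^2 .
\]
Take $L=544/(\gamma\beta)$ in \eqref{eq:cheb}, so that $D=\|\mu\|_2^2$. Then
\[
\Prob(U^\pi\ge U)\le\Prob(U\le D/2)+\Prob(U^\pi\ge D/2)\le80/L+192/L^2\le272/L .
\]
The test accepts only if $N>\gamma(B+1)-1\ge\gamma(B+1)/2$. Since $\E[N]\le272B/L$, Markov's inequality bounds the probability of this by $544/(\gamma L)=\beta$.
\end{proof}

\section{Dependence of the H\"older Constant on the Dimension}\label{app:dim}

Take $s=1$ and $R=2$. Let $(e_m)_{m\in\mathbb N_0^d}$ be the orthonormal cosine basis of $\mathbb L_2([0,1]^d)$. For $h$ in the H\"older ball, integration by parts and Bessel's inequality give
\[
\pi^2\sum_m\|m\|_2^2\langle h,e_m\rangle^2\le\int\|\nabla h\|_2^2\le4 .
\]
For $u\ge1$, let $M=\{m:\|m\|_2\le u\sqrt d\}$. The part of $h$ with frequencies outside $M$ has norm at most $1/(u\sqrt d)$, and
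\[
|M|\le\sum_me^{d-\|m\|_2^2/u^2}\le e^d(1+u)^d\le(6u)^d .
\]
Let each user release $(e_m(X))_{m\in M}$ with independent Laplace noise of variance one in each entry. The features are bounded, so this is $\alpha$-LDP for all sufficiently large $\alpha$. The second-moment matrix of a view is at most $3I$, so \eqref{eq:cond} holds with $\tau=3(6u)^{d/2}$. Take $n_1$ large and $u=n_1^{2/(4+d)}/12$. Proposition~\ref{prop:upper} gives
\[
\rate\le\sqrt{\frac{L\tau}{n_1}}+\frac1{u\sqrt d}=\Bigl(\sqrt{3L}\,2^{-d/4}+\frac{12}{\sqrt d}\Bigr)n_1^{-2/(4+d)} .
\]
The factor in parentheses tends to zero as $d\to\infty$. So no positive constant $C_\ell$ is valid in all dimensions for the Euclidean H\"older class.

\end{document}
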